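# OPTIMAL HYBRID ALGORITHMS FOR EQUILIBRIUM PROBLEMS THAT ARE PSEUDOMONOTONE ON THEIR SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

We determine the dimension-free oracle complexity of equilibrium problems on bounded convex sets, for bifunctions that are convex in the second variable, pseudomonotone on their solution set, and have a given mixed modulus of continuity. A hybrid algorithm attains the optimal order of the gap for every such modulus. It also converges strongly, without weak continuity, to the nearest solution fixed by a Lipschitz pseudocontraction, provided that one exists. The matching lower bound holds in dimension at least 400 times the number of queries. It covers randomized methods that receive the whole function $f(x,\cdot)$ at each query. For Lipschitz bifunctions, the complexity of reaching gap $\varepsilon$ is of order $\varepsilon^{-4}$.

Keywords: Equilibrium problem, fixed point, pseudomonotone bifunction, hybrid method, oracle complexity, lower bound.

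MSC2010: 47J25, 65K10, 90C33, 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, of diameter at most $D\in(0,\infty)$. Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the equilibrium problem ([3]) is to

$$\text{find } x\in C \text{ such that } f(x,y)\ge 0,\ \forall y\in C. \tag{1}$$

We write $Sol(f,C)$ for its solution set. Accuracy is measured by the gap

$$G(x)=-\inf_{y\in C}f(x,y),$$

which is nonnegative and vanishes exactly on $Sol(f,C)$. The bifunction $f$ is called

- monotone if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
- pseudomonotone on $Sol(f,C)$ if $f(y,p)\le 0$ for all $y\in C$ and $p\in Sol(f,C)$;
- of Lipschitz type ([10]) if there are $\mu_1,\mu_2>0$ such that $f(x,z)-f(x,y)-f(y,z)\le\mu_1\|x-y\|^2+\mu_2\|y-z\|^2$ for all $x,y,z\in C$.

Much work on (1) aims to keep only the second of these properties. The usual tool is a linesearch followed by a separation step ([5, 9, 12, 13, 15]). Yu and Liou ([17]) combined such a step with the Ishikawa iteration ([8]) and the shrinking projection method ([16]). They state a strong convergence theorem for (1) together with the fixed point problem of a Lipschitz pseudocontraction. It assumes that $f$ is jointly weakly continuous and gives no rate.

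Rates are known for variational inequalities. When a dual (Minty) solution exists, Dang and Lan ([4]) reach accuracy $\varepsilon$ in $O(\varepsilon^{-2/\alpha})$ iterations for $\alpha$-Hölder operators. For Lipschitz operators, Anagnostides, Farina, Sandholm and Zhang ([1]) gave a method that is polynomial in the dimension and in $\log(1/\varepsilon)$. A tight sample bound of order $\varepsilon^{-4}$ is reported in [18] for noisy oracles under a weak Minty condition. We are not aware of matching bounds for nonsmooth bifunctions with exact information under the hypothesis above.

The purpose of this paper is to find what it costs to give up both monotonicity and the Lipschitz-type condition. We measure regularity by

$$|f(x,y)-f(x,y')-f(x',y)+f(x',y')|\le\omega(\|x-x'\|,\|y-y'\|),\quad \forall x,x',y,y'\in C. \tag{2}$$

Here the *mixed modulus* $\omega:[0,\infty)^2\to[0,\infty)$ is continuous, and is nondecreasing and concave in each variable separately. It satisfies $\omega(0,s)=0$, and $\omega(r,s)>0$ for $r,s>0$. Put

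$$R_N=\min_{0<\delta\le D}\max\Big\{\omega(\delta,D),\ \frac D\delta\,\omega\Big(\frac D{\sqrt N},\frac D{\sqrt N}\Big)\Big\}. \tag{3}$$

We prove that, up to absolute constants, $R_N$ is the smallest gap that $N$ queries can guarantee independently of the dimension. The table gives examples with $D=1$ and $0<\alpha\le1$.

| $\omega(r,s)$ | Typical problem | $R_N$ |
|---|---|---|
| $rs$ | Lipschitz variational inequality | $N^{-1/2}$ |
| $r^\alpha s$ | Hölder variational inequality | $N^{-\alpha/2}$ |
| $\min\{r,s\}$ | $f$ Lipschitz in both variables | $N^{-1/4}$ |
| $\min\{r^\alpha,s\}$ | $f$ Hölder in $x$, Lipschitz in $y$ | $N^{-\alpha/(2+2\alpha)}$ |
| $r^\alpha$ | $f$ Hölder in $x$ | $N^{-\alpha^2/(2+2\alpha)}$ |

The second row shows that the exponent in [4] is optimal under the Minty condition. The third should be compared with Lipschitz convex-concave saddle problems, whose gap decreases like $N^{-1/2}$ ([11]). Passing from these to our class squares the number of queries.

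The lower bound hides a hard Brouwer problem in a small ball. This violates the Minty inequality only slightly, and a second group of variables repairs the violation while revealing little information. The Brouwer part adapts the path constructions of [2, 7, 14]. The second part uses a chain of hidden signs, in the tradition of [11].

## 2. Notations and Lemmas

We write $B(x,r)$ for a closed ball, $P_K$ for the metric projection onto $K$, and $t_+=\max\{t,0\}$. We use the following conditions:

(f1): $f(x,x)=0$ for all $x\in C$;

(f2): $Sol(f,C)\neq\emptyset$ and $f$ is pseudomonotone on $Sol(f,C)$;

(f3): $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$;

(f4): $f$ satisfies (2).

Condition (f4) is unchanged when a term $g(y)-g(x)$ is added to $f$. It holds for some $\omega$ whenever the functions $f(\cdot,y)$ are uniformly equicontinuous. By weak compactness of $C$, this includes every jointly sequentially weakly continuous $f$.

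From (f1) and (f4) we get

$$|f(x,z)-f(x,y)-f(y,z)|\le\omega(\|x-y\|,\|y-z\|). \tag{4}$$

Concavity and monotonicity of $\omega$ give

$$\omega(tr,t's)\ge\min\{1,t\}\min\{1,t'\}\,\omega(r,s),\quad \forall t,t'\ge0. \tag{5}$$

**Lemma 2.1.** *Let $\rho=D/\sqrt N$. There is $\delta\in[\rho,D]$ such that*

$$R_N=\omega(\delta,D)=\frac D\delta\,\omega(\rho,\rho). \tag{6}$$

*Moreover, $R_N\to0$, and $R_{N'}\le (N/N')R_N$ for $N'\le N$.*

*Proof.* The function $t\,\omega(t,D)$ is continuous and strictly increasing. It is at most $D\omega(\rho,\rho)$ at $t=\rho$, by (5), and at least this number at $t=D$. So the two terms in (3) agree at some $\delta\in[\rho,D]$. One is nondecreasing and the other decreasing, which gives (6). As $N\to\infty$, $\delta\,\omega(\delta,D)\to0$, so $\delta\to0$ and $R_N\to0$. The last assertion follows from (3) and (5). □

**Lemma 2.2** (cf. [16])**.** *Let $C=C_0\supset C_1\supset\cdots$ be closed convex sets with nonempty intersection $C_\infty$. Let $x^0\in C$ and $x^k=P_{C_k}[x^0]$. Then $\sum_k\|x^{k+1}-x^k\|^2\le D^2$ and $x^k\to P_{C_\infty}[x^0]$.*

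*Proof.* For $j\ge k$, the projection inequality gives $\|x^j-x^k\|^2\le\|x^j-x^0\|^2-\|x^k-x^0\|^2$. This proves the bound and the Cauchy property. The limit belongs to $C_\infty$, and no point of $C_\infty$ is closer to $x^0$. □

An operator $S:C\to C$ is pseudocontractive if and only if $I-S$ is monotone. Its fixed point set is $Fix(S)$.

**Lemma 2.3.** *Let $S:C\to C$ be $L$-Lipschitz and pseudocontractive. For $x\in C$, put $q=x-\frac{x-Sx}{2(1+L)}\in C$. The set $\{c:\langle q-Sq,c-q\rangle\le0\}$ contains $Fix(S)$, and each of its points satisfies $\|x-Sx\|\le6(1+L)\|x-c\|$.*

*Proof.* Put $A=I-S$. The inclusion follows from monotonicity. Since $\|Aq-Ax\|\le\|Ax\|/2$, every $c$ in the set satisfies

$$\frac{\|Ax\|^2}{4(1+L)}\le\langle Aq,x-q\rangle\le\langle Aq,x-c\rangle\le\frac32\|Ax\|\,\|x-c\|.\qquad\square$$

The next three lemmas serve the lower bound. Fix $N\ge1$ and put

$$n=200N,\qquad \gamma=\frac1{8\sqrt n}.$$

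We identify a permutation $\pi$ of $\{1,\dots,n\}$ with the cycle $0\to\pi(1)\to\cdots\to\pi(n)\to0$. For $a\in\mathbb R^n$, let $i(a)$ be the first index of a largest coordinate of $a$. The *local data at $a$* consist of the first five arcs after $0$, the five arcs after $i(a)$, and the five arcs before $i(a)$. Each of these walks stops if it reaches $0$.

**Lemma 2.4.** *For each $\pi$ there is a map $U:\mathbb R^n\to\mathbb R^n$ such that, for all $a$:*

*(i) $U$ is $600$-Lipschitz, $\|U(a)\|\le3$ and $\langle U(a),a\rangle\ge-1/4$;*

*(ii) $U(a)$ is determined by $a$ and the local data at $a$;*

*(iii) $\|U(a)\|\ge1/60$, unless the local data at $a$ contain the arc $\pi(n)\to0$.*

*Proof.* Put $\varphi(0)=0$ and $\varphi(j)=e_{\pi(j)}$. Interpolate linearly on $[0,n]$ and extend $\varphi$ by constants outside this interval. We claim that

$$\|\varphi(t)-\varphi(t')\|\ge\tfrac13\min\{|t-t'|,2\},\quad \forall t,t'\in[0,n]. \tag{7}$$

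This is clear on one segment. On adjacent segments, let $t,t'$ lie $\xi$ before and $\xi'$ after the common vertex. The squared distance is then at least $(\xi-\xi')^2+\xi'^2\ge(\xi+\xi')^2/5$. On nonadjacent segments the supports are disjoint, and the later point has norm at least $1/\sqrt2$. This proves (7).

Let $d=d(a)$ be the distance from $a$ to the path, attained at $\varphi(t_0)$ with $t_0\in[0,n]$. For $d<1/12$, define

$$\tau(a)=\min\{t+6\|a-\varphi(t)\|:\ t\in[0,n],\ \|a-\varphi(t)\|\le1/4\}.$$

By (7), every admissible $t$ satisfies

$$|t-t_0|\le3(\|a-\varphi(t)\|+d)<1. \tag{8}$$

Hence $t_0\le\tau(a)\le t_0+6d$, and every minimizer satisfies $\|a-\varphi(t)\|\le3d<1/4$. Minimizers therefore remain admissible at nearby points, so $\tau$ is locally $6$-Lipschitz.

Let $h(d)=3$ for $d\le1/60$ and $h(d)=-3$ for $d\ge2/60$. Let $\chi(d)=1$ for $d\le2/60$ and $\chi(d)=0$ for $d\ge3/60$. Interpolate both linearly, and set

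$$T(a)=\chi(d)\,\varphi(\tau(a)+h(d)),\qquad U(a)=P_{B(0,2)}[a]-T(a),$$

with $T(a)=0$ for $d\ge3/60$.

(i) The map $T$ is locally, hence globally, Lipschitz with constant $60+366\sqrt2<599$. Also $\|T\|\le1$, and $T(a)=0$ for $\|a\|\ge2$. For $\|a\|\le2$ we have $\langle U(a),a\rangle\ge\|a\|^2-\|a\|\ge-1/4$. For $\|a\|>2$ this product is positive.

(ii) Consider two permutations with the same local data at $a$. If $d\ge1/12$ for both, then $T(a)=0$ for both. So suppose $d<1/12$ for the first.

If $t_0\ge1$, then $\varphi(t_0)$ has a coordinate at least $1/2$, and thus $i(a)=\pi(j)$ with $|j-t_0|<1$. Hence, whether $t_0\ge1$ or $t_0<1$, the local data determine $\varphi$ on $[t_0-3,t_0+7/2]$ up to a shift of the parameter. This piece is common to both paths. By (7), it contains all admissible points of either path. The formula for $T$ is invariant under the shift, so the two values agree.

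(iii) We may assume $\|a\|\le2$, so that $U(a)=a-T(a)$.

Case 1. $d\le1/60$. If $t_0>n-2$, the local data contain $\pi(n)\to0$. Otherwise (7) gives $\|T(a)-\varphi(t_0)\|\ge2/3$, so $\|U(a)\|\ge2/3-1/60$.

Case 2. $d>1/60$ and $T(a)$ lies on the path. Then $\|U(a)\|\ge d$.

Case 3. $T(a)$ is off the path. Then $0<\chi(d)<1$, $h(d)=-3$ and $\tau(a)-3>1$. It follows that $t_0>3$ and $\tau(a)-3\le t_0-2$. Thus $T(a)$ and $\varphi(t_0)$ have disjoint supports, and $\|U(a)\|\ge1/\sqrt2-3/60$. □

For $\sigma\in\{-1,1\}^n$ and $b\in\mathbb R^n$, define

$$\nu_i(b)=\min\{1,(1-\sigma_ib_i/\gamma)_+\},\qquad \theta(b)=\min\{1,8\|\nu(b)\|^2/n\},$$

$$\lambda_i(b)=\min\Big\{1,\sum_{j\le i}\nu_j(b)^2\Big\}-\min\Big\{1,\sum_{j<i}\nu_j(b)^2\Big\}.$$

**Lemma 2.5.** *We have $\lambda_i\ge0$ and $\theta\le\sum_i\lambda_i\le1$. If $\lambda_i(b)>0$, then $\sigma_ib_i<\gamma$. The function $\theta$ is $46$-Lipschitz, and*

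$$\|\lambda(b)-\lambda(b')\|_1\le\min\{2,4\|b-b'\|/\gamma\}.$$

*Proof.* The first assertions follow from $\sum_i\lambda_i=\min\{1,\|\nu\|^2\}$ and $0\le\lambda_i\le\nu_i^2$. The map $\nu$ is $1/\gamma$-Lipschitz, so $\theta$ has Lipschitz constant at most $2\sqrt{8/n}/\gamma<46$.

Now move $\nu$ along a segment. Split it into finitely many intervals on which the first index $k$ with $\sum_{j\le k}\nu_j^2\ge1$ is constant, taking $k=n+1$ if there is none. On each interval, $\lambda_j=\nu_j^2$ for $j<k$. If $k\le n$, then $\lambda_k=1-\sum_{j<k}\nu_j^2$ and the later weights vanish. Hence

$$\|\dot\lambda\|_1\le4\sum_{j<k}\nu_j|\dot\nu_j|\le4\|\dot\nu\|.$$

Integration completes the proof. □

**Lemma 2.6.** *Let $\pi$ and $\sigma$ be independent and uniformly distributed. A deterministic strategy adaptively chooses $N+1$ points $(a,b)$. If $\theta(b)=1$, it is told $U(a)$ and $(\lambda_i(b)\sigma_i)_{i\le n}$. Otherwise it is told $\pi$ and $\sigma$. With probability at least $3/4$, its last point satisfies $\theta(b)=1$ and $\|U(a)\|\ge1/60$.*

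*Proof.* Consider the experiment in which the first type of answer is always given, extending the strategy arbitrarily where needed. The two experiments agree until a point with $\theta(b)<1$ is chosen.

At each point, reveal the local data at $a$. Also reveal new signs in increasing order of index, until a newly revealed sign satisfies $\sigma_ib_i\le0$ or none is left. At such an index $\nu_i=1$, so all later weights vanish. With Lemma 2.4(ii), this shows that the revealed data determine the answer. Given these data, $\pi$ and $\sigma$ remain independent and uniform over the consistent values.

Each new sign ends the round with probability at least $1/2$. So the expected number of revealed signs is at most $2(N+1)\le4N$. It exceeds $n/2$ with probability at most $1/25$.

Suppose that at least $n/2$ signs are hidden when a point is chosen. By Hoeffding's inequality, the probability that fewer than $n/8$ of them satisfy $\sigma_ib_i\le0$ is at most $e^{-n/16}$. Outside this event, $\theta(b)=1$. The sum of these probabilities is at most $(N+1)e^{-n/16}<1/100$.

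The local data require at most $10(N+1)+5\le25N$ questions about a successor or a predecessor. The predecessor of $0$ is never requested. After $j$ distinct arcs have been revealed, the symbols form $n+1-j$ chains, whose cyclic arrangements are equally likely. Thus the next question discovers the arc into $0$ with probability at most $1/(n-j)$. This arc is ever discovered with probability at most $25N/(175N)=1/7$.

Since $1/25+1/100+1/7<1/4$, the assertion follows from Lemma 2.4(iii). □

## 3. Main results

We first give the algorithm and its rate, and then show that the rate cannot be improved.

A *query* at $x\in C$ returns the whole function $f(x,\cdot)$. An *$N$-query method* knows $C$, makes at most $N$ adaptive queries, and outputs a point of $C$. It may use randomness and unlimited computation. In particular, one query supplies all values, subgradients and proximal points of $f(x,\cdot)$.

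Let $f$ satisfy (f1)-(f4). Let $S:C\to C$ be $L$-Lipschitz and pseudocontractive, with $\Omega=Sol(f,C)\cap Fix(S)\ne\emptyset$. Taking $S=I$ gives problem (1) alone. Fix $0<\kappa\le\omega(D,D)/D$. Any $\kappa>0$ is admissible after multiplying $\omega$ by a constant, and the algorithm makes no other use of $\omega$.

**Algorithm 3.1.** *Step 1. Choose $x^0\in C$. Set $C_0=C$, $\delta_0=\rho_0=D$ and $k=0$.*

*Step 2. Compute*

$$y^k\in\arg\min_{C}f(x^k,\cdot),\qquad u^k\in\arg\min_{C\cap B(x^k,2\delta_k)}f(x^k,\cdot),\qquad E_k=\max\{G(u^k),\kappa\delta_k\}.$$

*Step 3. Compute*

$$z^k=x^k+\frac{\delta_k}D(y^k-x^k),\qquad v^k\in\arg\min_{C\cap B(z^k,\rho_k)}f(z^k,\cdot),\qquad q^k=x^k-\frac{x^k-Sx^k}{2(1+L)}.$$

*Step 4. Set*

$$\begin{cases}C_{k+1}=\{c\in C_k:\ f(v^k,c)\le0,\ \langle q^k-Sq^k,c-q^k\rangle\le0\},\\ x^{k+1}=P_{C_{k+1}}[x^0].\end{cases} \tag{9}$$

*Step 5. If $\|x^{k+1}-x^k\|>\rho_k$, call the iteration long and keep both parameters. Otherwise call it short and update them as follows:*

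*(a) if $f(v^k,y^k)\le-E_k/2$, set $\delta_{k+1}=\delta_k$ and $\rho_{k+1}=\rho_k/2$;*

*(b) if not, set $\delta_{k+1}=\delta_k/2$ and $\rho_{k+1}=\min\{\rho_k,\delta_{k+1}\}$.*

*Step 6. Increase $k$ by one and go to Step 2.*

Each iteration uses four queries, at $x^k,u^k,z^k$ and $v^k$. We always have $\rho_k\le\delta_k\le D$.

**Proposition 3.1.** *Algorithm 3.1 is well-defined, and $\Omega\subset C_k$ for all $k$.*

*Proof.* The minimizers exist by (f3) and weak compactness. The sets $C_k$ are closed and convex. Points of $\Omega$ satisfy the first inequality in (9) by (f2), and the second by Lemma 2.3. □

**Proposition 3.2.** *At a short iteration,*

$$E_k\le\frac{4D}{\delta_k}\,\omega(\rho_k,\rho_k)\ \text{ in case (a)},\qquad E_k\le8\,\omega(\delta_k,D)\ \text{ in case (b)}. \tag{10}$$

*In both cases, $\|u^k-Su^k\|\le8(1+L)\delta_k$.*

*Proof.* Case (a). Put $t=\delta_k/D$ and $c=(1-t)x^{k+1}+ty^k$. Since the iteration is short, $c\in C\cap B(z^k,\rho_k)$. By (4), (5) and the choice of $v^k$,

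$$f(v^k,c)\ge f(z^k,c)-f(z^k,v^k)-\omega(\rho_k,2\rho_k)\ge-2\omega(\rho_k,\rho_k).$$

On the other hand, convexity and (9) give

$$f(v^k,c)\le(1-t)f(v^k,x^{k+1})+tf(v^k,y^k)\le-tE_k/2.$$

The first bound follows.

Case (b). Put $W=\omega(\delta_k,D)$. For all $c\in C$, (4) and (5) give

$$f(u^k,c)\ge f(x^k,c)-f(x^k,u^k)-2W\ge f(x^k,y^k)-f(x^k,u^k)-2W.$$

Hence $f(x^k,y^k)-f(x^k,u^k)\le-G(u^k)+2W$. Since $\|v^k-x^k\|\le2\delta_k$, we also have $f(x^k,v^k)\ge f(x^k,u^k)$. Therefore

$$-E_k/2<f(v^k,y^k)\le f(x^k,y^k)-f(x^k,v^k)+2W\le-G(u^k)+4W.$$

If $E_k=G(u^k)$, this gives $E_k<8W$. Otherwise $E_k=\kappa\delta_k\le W$ by (5).

Finally, Lemma 2.3 gives $\|x^k-Sx^k\|\le6(1+L)\rho_k$. The last assertion follows because $I-S$ is $(1+L)$-Lipschitz and $\|u^k-x^k\|\le2\delta_k$. □

**Theorem 3.1.** *Under the assumptions above, for every $N\ge1$ there is a short iteration $k<6N$ with $E_k\le8R_N$. At this iteration,*

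$$G(u^k)\le8R_N,\qquad\|u^k-Su^k\|\le64(1+L)R_N/\kappa.$$

*Moreover, $\{x^k\}$ converges strongly to the unique point of $\Omega$ nearest to $x^0$.*

*Proof.* Take $\rho$ and $\delta$ from Lemma 2.1. Suppose that $E_k>8R_N$ at every short iteration $k<6N$.

In case (b), (6) and (10) force $\delta_k>\delta$. Thus $\delta_k>\delta/2\ge\rho/2$ for all $k\le6N$. In case (a), they then give

$$\omega(\rho_k,\rho_k)>\delta R_N/D=\omega(\rho,\rho),$$

so $\rho_k>\rho$. Thus $\rho_k>\rho/2$ for all $k\le6N$.

Consequently, each of the two cases occurs fewer than $\log_2(2\sqrt N)\le N$ times. By Lemma 2.2, fewer than $4N$ of these iterations are long. This accounts for fewer than $6N$ iterations, a contradiction. The two estimates now follow from the definition of $E_k$ and Proposition 3.2.

By Lemma 2.2, $x^k\to\bar x=P_{C_\infty}[x^0]$. Since $E_k>0$ and $R_N\to0$, there is a subsequence of short iterations with $E_k\to0$. Along it, $\delta_k\to0$, $u^k\to\bar x$ and $\|u^k-Su^k\|\to0$. Hence $S\bar x=\bar x$. For $c\in C$, (4) gives

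$$f(\bar x,c)\ge f(\bar x,u^k)-E_k-\omega(\|\bar x-u^k\|,D).$$

By (f1) and lower semicontinuity, $f(\bar x,c)\ge0$. So $\bar x\in\Omega\subset C_\infty$, which proves the last assertion. □

**Remark 3.1.** Suppose that each $f(z,\cdot)$ has a subgradient at $z$ of norm at most $M$, and that $\omega(r,r)\ge Mr/2$ on $[0,D]$. Then the subgradient cut of [9, 17] suffices. Take $v^k=z^k$, and replace $f(v^k,c)\le0$ in (9) by $\langle g^k,c-z^k\rangle\le0$, where $g^k$ is such a subgradient at $z^k$. This half-space contains $\Omega$. At a short iteration, with $t=\delta_k/D$,

$$0=(1-t)\langle g^k,x^k-z^k\rangle+t\langle g^k,y^k-z^k\rangle\le M\rho_k+tf(z^k,y^k).$$

This proves (10) in case (a), and the rest of the proof is unchanged.

We turn to the lower bound. By rescaling, assume $D=1$. Suppose that $\dim H\ge2n=400N$, and identify $\mathbb R^n\times\mathbb R^n$ with a subspace of $H$. Let $C$ be any closed convex set of diameter at most $1$ containing

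$$Q=\{(a,b):\ \|a\|\le1/4,\ \|b\|_\infty\le2\gamma\}.$$

Both $C=Q$ and $C=B(0,1/2)$ qualify. Take $\rho,\delta$ from Lemma 2.1, and note that $\gamma\ge\rho/120$. Put

$$\eta=10^{-6}R_N,\qquad\beta=\delta/120,\qquad m=\eta\beta/\gamma,\qquad p=(0,2\gamma\sigma)\in Q.$$

Let $[t]$ be the projection of $t$ onto $[-2\gamma,2\gamma]$, and let $\Phi(b)=\sum_i(|b_i|-2\gamma)_+$. For $x,y\in C$, denote their components in $\mathbb R^n\times\mathbb R^n$ by $(a,b)$ and $(a',b')$. Define

$$F(x)=\theta(b)\,\big(U(a/\beta),0\big)+(1-\theta(b))(x-p),$$

$$f(x,y)=\eta\langle F(x),y-x\rangle+m\Big(\sum_i\lambda_i(b)\sigma_i([b_i]-[b_i'])+\Phi(b')-\Phi(b)\Big). \tag{11}$$

**Proposition 3.3.** *The bifunction (11) is continuous, satisfies (f1)-(f4), and has $Sol(f,C)=\{p\}$. If $\theta(b)=1$ and $\|U(a/\beta)\|\ge1/60$, then $G(x)\ge\eta/480$.*

*Proof.* Continuity and (f1) are clear. The function $t\mapsto-\lambda_i\sigma_i[t]+(|t|-2\gamma)_+$ has successive slopes $-1$, $-\lambda_i\sigma_i$ and $1$. It is therefore convex, and (f3) holds.

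If $\lambda_i(b)>0$, then $\sigma_i[b_i]-2\gamma<-\gamma$. Lemmas 2.4(i) and 2.5 thus give

$$\begin{aligned}f(x,p)&\le\eta\theta\beta/4-\eta(1-\theta)\|x-p\|^2-m\gamma\sum_i\lambda_i\\&\le-\tfrac34\eta\theta\beta-\eta(1-\theta)\|x-p\|^2.\end{aligned}$$

So $f(x,p)<0$ for $x\ne p$, and no such $x$ is a solution. At $p$, both $\theta$ and $\lambda$ vanish, so $f(p,y)=m\Phi(b')\ge0$. This proves $Sol(f,C)=\{p\}$ and (f2).

Next consider the mixed difference in (2), with distances $r$ and $s\le1$. On $C$, we have $\|F\|\le3$, and $F$ is Lipschitz with constant $4\cdot46+600/\beta+1\le800/\beta$. Hence the first term of (11) contributes at most

$$10^5\eta\min\{1,r/\delta\}\,s\le\tfrac1{10}\,\omega(r,s),$$

by (5) and $R_N=\omega(\delta,1)$.

The terms containing $\Phi$ cancel. By Lemma 2.5, the remaining term contributes at most

$$m\min\{2,4r/\gamma\}\min\{s,4\gamma\}\le1920\,\eta\delta\min\{1,r/\rho\}\min\{1,s/\rho\}\le\tfrac1{10}\,\omega(r,s),$$

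by (5) and $\delta R_N=\omega(\rho,\rho)$. This proves (f4).

Finally, let $\theta(b)=1$, and let $\bar U=U(a/\beta)$ have norm at least $1/60$. The point $y=\big(-\bar U/(4\|\bar U\|),([b_i])_i\big)$ belongs to $Q$. Since $\beta\le1/120$,

$$f(x,y)\le-\eta\|\bar U\|/4+\eta\beta/4\le-\eta/480.\qquad\square$$

**Theorem 3.2.** *Let $\omega$ be a mixed modulus and let $\dim H\ge400N$. Let $C$ be a ball of diameter $D$, or any closed convex set of diameter at most $D$ that contains $DQ$. For every randomized $N$-query method, there is a continuous bifunction satisfying (f1)-(f4), with a unique solution, for which the output $\hat x$ satisfies*

$$\mathbb P\big(G(\hat x)\ge10^{-9}R_N\big)\ge3/4.$$

*If $C=DQ$, the bifunction can be chosen affine in its second variable.*

*Proof.* Rescale to $D=1$, and choose $\pi,\sigma$ uniformly in (11). When $\theta(b)=1$, the function $f(x,\cdot)$ is determined by $x$, $U(a/\beta)$ and $(\lambda_i(b)\sigma_i)_i$.

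Fix the random choices of the method and regard its output as an additional query. We obtain a strategy of the kind considered in Lemma 2.6, with points $(a/\beta,b)$. By that lemma and Proposition 3.3, $G(\hat x)\ge\eta/480\ge10^{-9}R_N$ with probability at least $3/4$. After averaging over the method's randomness, the same bound holds for at least one of the finitely many pairs $(\pi,\sigma)$.

On $Q$ we have $[b_i']=b_i'$ and $\Phi=0$, which gives the last assertion. □

**Corollary 3.1.** *(i) Let $C$ be a ball of diameter $D$ and let $\dim H\ge400N$. Over the class (f1)-(f4), the best worst-case expected gap of an $N$-query method lies between two absolute positive multiples of $R_N$. This holds for both deterministic and randomized methods.*

*(ii) Consider bifunctions that satisfy (f1)-(f3) and are $M$-Lipschitz in each variable, on closed convex sets of diameter at most $D$ in arbitrary dimension. For small $\varepsilon/(MD)$, the number of queries needed to guarantee gap $\varepsilon$ with probability $1/2$ is $\Theta\big((MD/\varepsilon)^4\big)$.*

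*Proof.* (i) The lower bound is Theorem 3.2. For $N\ge24$, run $6\lfloor N/24\rfloor$ iterations with $S=I$, and output the $u^k$ of smallest gap. By Theorem 3.1 and Lemma 2.1, this gap is at most $384R_N$. For $N<24$, output a minimizer of $f(x^0,\cdot)$. By (4), its gap is at most $\omega(D,D)=R_1\le24R_N$.

(ii) These bifunctions satisfy (2) with $\omega=2M\min\{r,s\}$, for which $R_N=2MDN^{-1/4}$. This gives the upper bound.

For the lower bound, take $D=1$, $C=Q$ and $\omega=\frac M2\min\{r,s\}$. Then $\delta^2=\rho$, and both $\eta$ and $m$ are at most $10^{-6}M/2$. So (11) is Lipschitz in $y$ with constant $3\eta+m\le M/2$. By (4), it is $M$-Lipschitz in $x$. Theorem 3.2 now applies. □

The construction also determines the complexity of a stationarity notion due to Goldstein ([6]). For a possibly discontinuous map $A:H\to H$, call $x$ *$(r,\varepsilon)$-stationary* if the convex hull of $A(B(x,r))$ contains a vector of norm at most $\varepsilon$.

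**Theorem 3.3.** *Consider maps $A$ with $\|A(x)\|\le M$ and $\langle A(x),x-p\rangle\ge0$ for all $x$, where $p\in B(0,D)$ is unknown. Let $r/D$ and $\varepsilon/M$ be sufficiently small. In the worst case over the dimension, finding an $(r,\varepsilon)$-stationary point takes $\Theta\big(M^2D^2/(r^2\varepsilon^2)\big)$ evaluations of $A$. The upper bound is deterministic, and the lower bound holds for randomized methods with success probability $1/2$.*

*Proof.* Start from $x=0$ and put $J=\lceil4M^2/\varepsilon^2\rceil$. In each round, set $y_1=x$ and

$$y_{j+1}=P_{B(x,r)}\Big[y_j-\frac r{M\sqrt J}A(y_j)\Big],\qquad g=\frac1J\sum_{j=1}^JA(y_j).$$

Expanding the squared distances and summing gives

$$\frac1J\sum_{j=1}^J\langle A(y_j),y_j-y\rangle\le\frac{rM}{\sqrt J}\le\frac{r\varepsilon}2,\quad\forall y\in B(x,r).$$

If $\|g\|\le\varepsilon$, output $x$. Otherwise take $y=x-rg/\|g\|$. Since $\langle A(y_j),y_j-p\rangle\ge0$, we obtain $\langle g,x-p\rangle\ge r\|g\|/2$. Replacing $x$ by $x-rg/(2\|g\|)$ decreases $\|x-p\|^2$ by at least $r^2/4$. There are therefore at most $1+4D^2/r^2$ rounds.

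For the lower bound, let $D=1$, and now put $\eta=480\varepsilon$, $\beta=72000\,r$ and $m=M/2$. Choose the largest $N$ with $m\gamma\ge\eta\beta$. It is of order $M^2/(r^2\varepsilon^2)$. On $\mathbb R^n\times\mathbb R^n$, define

$$A(a,b)=\big(\eta\theta(b)U(a/\beta),\ -m(\lambda_i(b)\sigma_i)_i\big).$$

Then $\|A\|\le3\eta+m\le M$. For $p=(0,2\gamma\sigma)$, we have

$$\langle A(x),x-p\rangle\ge-\eta\theta\beta/4+m\gamma\sum_i\lambda_i\ge0.$$

By Lemma 2.6, with probability at least $3/4$ the output after $N$ evaluations has $\theta(b)=1$ and $\|\bar U\|\ge1/60$, where $\bar U=U(a/\beta)$. Within distance $r$ of such a point, $\theta\ge1/2$ and $U(\cdot/\beta)$ differs from $\bar U$ by at most $1/120$. Every value of $A$ there has inner product at least $\eta/240=2\varepsilon$ with the unit vector $(\bar U/\|\bar U\|,0)$. So the output is not $(r,\varepsilon)$-stationary. Averaging as in Theorem 3.2 completes the proof. □

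## 4. Conclusion

For problems on bounded sets that satisfy (f1)-(f4), formula (3) gives the optimal dimension-free rate for the gap. One strongly convergent hybrid algorithm attains it for every mixed modulus. For Lipschitz bifunctions the rate is $N^{-1/4}$, and subgradient cuts already achieve it. Exact convex subproblems and randomization cannot improve this order.

The bounds count queries, not the cost of solving the subproblems or projecting onto $C_k$. The hard bifunctions are only required to be pseudomonotone on their solution set, so the lower bound makes no claim about the smaller class of bifunctions that are pseudomonotone on all of $C$.
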